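# NORMALLY CONCENTRATED DATA CAN BE FAR FROM LIPSCHITZ IMAGES OF GAUSSIAN VECTORS AND NEARLY EXPONENTIALLY HARD TO LEARN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The random matrix analysis of neural networks models data as concentrated vectors, with Lipschitz images of Gaussian vectors as the guiding example. We show that these two models are far apart. For each fixed $\delta\in(0,1)$ and all large $p$, we construct a vector of $\mathbb R^p$ satisfying Talagrand's transport inequality with constant $C/\delta$, so that any number of independent copies is normally concentrated. This vector nevertheless stores $p^{1-\delta}$ random bits, all of which can be read, with small failure probability, through Gaussian noise of small fixed variance. Two consequences follow. For $1\le L\ll p^{(1-\delta)/2}$, the vector lies, with high probability under any coupling, at distance at least $p^{(1-\delta)/2}/L$ from any $L$-Lipschitz image of a standard Gaussian vector. Moreover, there are pairs of such noisy concentrated classes, with small Bayes error, for which every algorithm needs $\exp(p^{1-\delta})$ samples in the worst case.

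***Index Terms*—** Concentration of measure, transport inequalities, generative models, sample complexity, extreme learning machines.

## 1. INTRODUCTION

Realistic data do not have independent entries, and a theory of learning in large dimension needs a hypothesis to replace independence. Louart and Couillet [1] proposed *normal concentration*: every Lipschitz observation of the data matrix has Gaussian tails, with constants independent of the size and number of the samples. They obtain it by assuming that the samples are Lipschitz images of Gaussian vectors, and argue that concentration itself is the property that matters for learning. Concentration has since become the working hypothesis for sample covariance matrices [2], GAN-generated data [3], empirical risk minimization [4] and the law of robustness [5].

This leaves open what the hypothesis contains. Is a concentrated vector at least close to a Lipschitz image of a Gaussian vector? Does it share the properties that make such images amenable to learning?

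Lipschitz images satisfy a log-Sobolev inequality and have no more low frequencies than their latent Gaussian vector [6]. When the latent dimension is polynomial, polynomially many features therefore approximate all their Lipschitz observations to fixed accuracy. For strongly log-concave laws, these features can be polynomials [7]. Normal concentration of arbitrarily many samples is instead equivalent to Talagrand's transport inequality [8, 9]. The log-Sobolev inequality implies the latter, and the converse holds for log-concave laws [10].

The closest earlier result is due to Cattiaux and Guillin [11], who showed on the real line that the converse fails in general. That failure comes from the tails. In a product of $p$ such laws, removing tails of mass $p^{-2}$ from each factor restores a log-Sobolev constant $O(\log p)$, by the criterion of [12]. These examples thus leave room for the two data models to agree up to rare events and logarithms.

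In this article we show that they do not. Our vector has dimension-free concentration (Theorem 1) and is also an error-correcting code for $p^{1-\delta}$ bits at small constant noise (Theorem 2). It is consequently far from all laws with log-Sobolev constant $o(p^{1-\delta})$, and from very large mixtures of them (Theorem 3). It also yields classification problems of nearly exponential sample complexity, even when the unlabelled distribution is known (Theorem 4).

The construction borrows several classical ideas. We take the quotient of a cube by a linear code, as in [13], and use a small-bias set [14] to make this quotient an expander. We realize the quotient in Euclidean space by a sign gauge symmetry, in the spirit of [15]. The transport argument is modelled on the zig-zag product of graphs [16].

**Notation.** $C,c>0$ are absolute constants that may change from line to line. We fix $\delta\in(0,1)$ and assume throughout that $p$ exceeds a threshold depending only on $\delta$. The symbols $W_2$, $D$, $H$, $I$ denote the quadratic Wasserstein distance, relative entropy, entropy and mutual information. We write $\gamma_\tau=\mathcal N(0,\tau I_p)$.

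## 2. SYSTEM SETTING

### 2.1. Basic notions of transport and concentration

**Definition 1.** *A law $\mu$ satisfies $T_2(K)$ if $W_2(\rho,\mu)^2\le 2K\,D(\rho\|\mu)$ for every law $\rho$. It satisfies $LS(K)$ if $\mathrm{Ent}_\mu(\varphi^2)\le 2K\int\|\nabla\varphi\|^2d\mu$ for every smooth $\varphi$.*

**Property 1** ([8, 10, 17])**.**

1. *Both inequalities pass to product laws with the same constant. An $L$-Lipschitz map multiplies the constant by at most $L^2$.*
2. *$LS(K)$ implies $T_2(K)$, which implies the Poincaré inequality $\mathrm{Var}_\mu\,\varphi\le K\int\|\nabla\varphi\|^2d\mu$.*
3. *Standard Gaussian vectors satisfy $LS(1)$. For $r\ge3$, the uniform law on the sphere $\sqrt r\,\mathbb S^{r-1}$ satisfies $T_2(C)$.*
4. *If $\mu$ has density $\frac12e^{-|v|}$ on $\mathbb R$, any law $\rho$ can be coupled with $\mu$ so that $\mathbb E\min(|v-v'|,|v-v'|^2)\le C\,D(\rho\|\mu)$.*

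In particular, suppose that the columns of $[x_1,\dots,x_n]$ are independent and satisfy $T_2(K)$. Every 1-Lipschitz observation $\varphi$ of this matrix then obeys $\mathbb P(|\varphi-\mathbb E\varphi|\ge v)\le2e^{-v^2/2K}$, whatever $n$ and $p$. This is the concentration property used in [1].

We need two further known results.

**Lemma 1** ([18])**.** *Let $\phi$ be a probability density with respect to a law $\pi$ on $\mathbb R^d$. If*
$$\int(\phi-1)F\,d\pi\le A\Big(\int\|\nabla F\|^2d\pi\Big)^{1/2}$$
*for all Lipschitz $F$, then $W_2(\phi\pi,\pi)\le2A$.*

**Lemma 2** (see [19])**.** *If $\nu$ satisfies $LS(K)$, then for all $\rho$ and $\tau>0$,*
$$D(\rho*\gamma_\tau\|\nu*\gamma_\tau)\le\frac K{K+\tau}D(\rho\|\nu).$$

Lemma 2 follows from de Bruijn's identity, since $\nu*\gamma_\tau$ satisfies $LS(K+\tau)$. It says that noise erases a fixed proportion of any message stored in a Lipschitz image of a Gaussian vector.

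### 2.2. Setting

Define
$$d=\Big\lfloor\frac p{\log^9p}\Big\rfloor,\qquad\lambda=d^{-\delta/8},\qquad m=\Big\lfloor\frac{d\lambda^2}2\Big\rfloor,\qquad r=\lceil\log^2d\rceil .$$
Then $\lambda\le\frac12$ and $m\ge p^{1-\delta/2}$. The message will be an element of $\mathbb F_2^m$.

**Lemma 3.** *There exist $h_1,\dots,h_N\in\mathbb F_2^m$ and $c_1,\dots,c_M\in\mathbb F_2^N$, with $d\le N\le d\log^2d$ and $M\le N$, such that:*

*(a) $\big|\frac1d\sum_{i\le d}(-1)^{\langle h_i,w\rangle}\big|\le\lambda$ for every $w\ne0$;*

*(b) each $c_j$ has at most three nonzero entries, and each set $J_i=\{j:[c_j]_i=1\}$ has at most three elements;*

*(c) the $c_j$ span the kernel of the map $S:\mathbb F_2^N\to\mathbb F_2^m$ given by $S(e)=\sum_ie_ih_i$.*

*Proof.* Let $T\in\mathbb F_2^{d\times m}$ be a uniformly random Toeplitz matrix, with rows $h_1,\dots,h_d$. For $w\neq0$, the vector $Tw$ is uniform. By Hoeffding's inequality, (a) fails with probability at most $2^{m+1}e^{-d\lambda^2/2}<1$. Fix $T$ satisfying (a).

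The entries of $Tw$ are coefficients of the product of $w$, viewed as a polynomial, with a fixed polynomial. The bilinear algorithm of [20] therefore computes them with $O(d\log d\log\log d)$ additions.

Inserting copy nodes multiplies the size by a constant. It gives a circuit in which every node is an input, a zero, a copy, or the sum of two earlier nodes, and is used at most twice. We may take the $d$ outputs to be distinct nodes, numbered first. Node $i$ computes a linear form $\langle h_i,w\rangle$.

Let the $c_j$ be the coefficient vectors of the equations defining the non-input nodes. Then (b) holds. The solutions of these equations are exactly the vectors $(\langle h_i,w\rangle)_{i\le N}$. Taking orthogonal complements gives (c). □

We use three independent families of i.i.d. latent variables.

- **Signs.** $\epsilon_1,\dots,\epsilon_d$ are uniform bits. The *message* is $s=\sum_{i\le d}\epsilon_ih_i$. By (a), $h_1,\dots,h_d$ span $\mathbb F_2^m$, so $s$ is uniform.
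- **Amplitudes.** $a_1,\dots,a_d\ge0$ have distribution function
$$\mathbb P(a_i\le v)=\min\Big\{1,\frac{e^{v^2+2v}-1}d\Big\}.\tag1$$
- **Directions.** $u_1,\dots,u_M$ are uniform on the unit sphere $\mathbb S^{r-1}$.

Equation (1) gives $a_i^2\le\log(d+1)\le r$ and $\mathbb P(\min_ia_i>v)\le e^{-2v}$. Thus a typical amplitude is of order $\sqrt{\log d}$, while the smallest is of order one.

Set $t_i=(-1)^{\epsilon_i}a_i$ for $i\le d$, and write $t=(t_1,\dots,t_d)$. For $d<i\le N$, set $t_i=\sqrt r$ and $\epsilon_i=0$. For any function $f:\mathbb F_2^m\to\{\pm1\}$, define
$$X_f=\Big(\big(\sqrt r\,u_j\otimes u_j\big)_{j\le M},\ \ \big(t_i\textstyle\bigotimes_{j\in J_i}u_j\big)_{i\le N},\ \ f(s)\min_{i\le d}a_i\Big).\tag2$$
This vector has at most $3Nr^3\le p$ entries, and we pad it with zeros. The observed vector is
$$x_f=X_f+\sigma Z,$$
where $Z\sim\mathcal N(0,I_p)$ is independent of the latent variables.

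**Property 2.** *The map $(t,\sqrt r\,u)\mapsto X_f$ is $4$-Lipschitz. The conditional law of $X_f$ given $t$ depends only on $(s,a)$.*

*Proof.* The $j$-th block of the first family varies by at most $2\sqrt r\|u_j-u_j'\|$. The $i$-th block of the second family varies by at most $|t_i-t_i'|+\sqrt r\sum_{j\in J_i}\|u_j-u_j'\|$. The last entry of (2) is 1-Lipschitz on each orthant and vanishes on their boundaries, so it is 1-Lipschitz. By (b), the total squared variation is at most $5\|t-t'\|^2+16r\sum_j\|u_j-u_j'\|^2$.

By (c), two sign patterns with the same message differ by $\sum_{j\in B}c_j$ for some set $B$. Replacing $u_j$ by $-u_j$ for $j\in B$ cancels this difference in (2), and preserves the law of $u$. □

## 3. MAIN RESULTS

### 3.1. Concentration analysis

The vector $t$ is poorly concentrated, because each of its signs is costly to change. Property 2 hides the individual signs, and this restores concentration.

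**Theorem 1.** *For every $f$ and every $\sigma\in[0,1]$, the law of $x_f$ satisfies $T_2(C/\delta)$.*

*Proof.* Let $\pi$ be the law of $t$. Call a function of $t$ *invariant* if it depends only on $(s,a)$. For such a function $G$, let $\bar G(s)$ be its average over $a$. We will prove that every invariant probability density $G$ satisfies
$$W_2(G\pi,\pi)^2\le\frac C\delta\,D(G\pi\|\pi).\tag3$$

*Step 1: (3) implies the theorem.* Let $\rho$ have density $g$ with respect to the law $\mu$ of $X_f$. Reweight the law of $(t,u)$ by $g(X_f)$. The reweighted law has relative entropy $D(\rho\|\mu)$, and by Property 2 its $t$-marginal has an invariant density.

Conditionally on $t$, transport $\sqrt r\,u$ to its product law. By Property 1 and the chain rule, the squared cost is at most $C\,D(\rho\|\mu)$. Then transport $t$ using (3). Since the map in Property 2 is Lipschitz, $\mu$ satisfies $T_2(C/\delta)$. Adding $\sigma Z$ changes only $C$.

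*Step 2: refreshing the amplitudes.* Let $E$ have density $\frac12e^{-|v|}$. The law (1) is that of
$$\alpha(E)=\sqrt{1+\log(1+de^{-|E|})}-1.$$
The logarithmic term is a nonnegative 1-Lipschitz function of $E$. Hence
$$|\alpha(v)-\alpha(v')|^2\le\min(|v-v'|,|v-v'|^2).$$
By Property 1, the vector $a$ satisfies $T_2(C)$. Applying this conditionally on the signs gives, for every invariant density $G$,
$$W_2(G\pi,\bar G\pi)^2\le C\,D(G\pi\|\pi).\tag4$$
Likewise, the Poincaré inequality gives, for every invariant Lipschitz $F$,
$$\mathbb E(F-\bar F)^2\le C\,\mathbb E\|\nabla F\|^2.\tag5$$

*Step 3: a variance bound.* We claim that every density $\phi$ depending only on $s$ satisfies
$$W_2(\phi\pi,\pi)^2\le C\,\mathrm{Var}\,\phi.\tag6$$
Define $P\varphi(v)=\frac1d\sum_{i\le d}\varphi(v+h_i)$ on $\mathbb F_2^m$. The characters diagonalize $P$, so by (a) it has norm at most $\lambda$ on centered functions.

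Let $\iota$ be the index of the smallest amplitude, and let $t^*$ be $t$ with the sign of $t_\iota$ changed. The map $t\mapsto t^*$ preserves $\pi$ and sends $s$ to $s+h_\iota$.

Let $\Omega$ be the event that exactly one amplitude is at most $1$. By (1), $\mathbb P(\Omega)\ge c$. Given $\Omega$, the variables $\iota$ and $s$ are independent and uniform. For invariant Lipschitz $F$, therefore,
$$
\begin{aligned}
c\,\mathrm{Var}\,\bar F&\le\mathbb E\big[1_\Omega(\bar F(s)-\bar F(s+h_\iota))^2\big]\\
&\le6\,\mathbb E(F-\bar F)^2+3\,\mathbb E\big[1_\Omega(F(t)-F(t^*))^2\big].
\end{aligned}
$$
The first term is controlled by (5).

For the second, work on $\Omega\cap\{\iota=i\}$ and freeze the other coordinates. Then
$$(F(t)-F(t^*))^2\le2\int_{-1}^1(\partial_iF)^2dt_i,$$
and the conditional density of $t_i$ on $[-1,1]$ is at least $c$. Summing over these disjoint events bounds the second term by $C\,\mathbb E\|\nabla F\|^2$.

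It follows that
$$\mathbb E[(\phi-1)F]=\mathbb E[(\phi-1)\bar F]\le C(\mathrm{Var}\,\phi)^{1/2}(\mathbb E\|\nabla F\|^2)^{1/2}.$$
An arbitrary Lipschitz $F$ can be averaged over the sign changes that preserve $s$. This leaves $\mathbb E[(\phi-1)F]$ unchanged and does not increase $\mathbb E\|\nabla F\|^2$. Lemma 1 now gives (6).

*Step 4: from entropy to variance.* Let $\psi(v)=v\log v-v+1$ and $\mathcal E=D(G\pi\|\pi)=\mathbb E\psi(G)$. In the manner of [11], split $\bar G$ into a bounded part and an excess:
$$\bar G=\phi_0+\chi,\qquad\phi_0=\min(\bar G,2),\qquad\chi=(\bar G-2)_+.$$
Pointwise, $(\phi_0-1)^2+\chi\log(e+\chi)\le C\psi(\bar G)$. Jensen's inequality then gives
$$\mathbb E(\phi_0-1)^2+\mathbb E[\chi\log(e+\chi)]\le C\mathcal E.\tag7$$
We transport $G\pi$ to $\pi$ in five moves.

(i) By (4), we reach the density $\phi_0+\chi$ at squared cost at most $C\mathcal E$.

(ii) Leave the mass $\phi_0\pi$ in place and apply $t\mapsto t^*$ to the mass $\chi\pi$. Since $s$ and $a$ are independent, the squared cost is $4\,\mathbb E\chi\cdot\mathbb E\min_ia_i^2\le C\mathcal E$. The new density is the invariant function
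$$G_1=\phi_0(s)+\chi(s+h_\iota).$$

(iii) For $v\in[0,2]$ and $v'\ge0$,
$$\psi(v+v')\le C\big[(v-1)^2+v'\log(e+v')\big].$$
Indeed, for $v'\le1$ this follows from $\psi(v+v')\le(v+v'-1)^2$, and for $v'\ge1$ from the growth of $\psi$. As $s+h_\iota$ is uniform, (7) gives $D(G_1\pi\|\pi)\le C\mathcal E$. By (4), we reach $\bar G_1=\phi_0+P\chi$ at squared cost at most $C\mathcal E$.

(iv) Write $\chi=\sum_{k\ge0}\chi_k$, where
$$\chi_0=\chi1_{\chi\le\lambda^{-1}},\qquad\chi_k=\chi1_{\lambda^{-k}<\chi\le\lambda^{-k-1}}\quad(k\ge1).$$
Apply to the mass $(P\chi_k)\pi$ a sequence of $k$ sign changes at independent uniform positions in $\{1,\dots,d\}$. By (7), the total squared cost is at most
$$4\log(d+1)\sum_kk\,\mathbb E\chi_k\le\frac{4\log(d+1)}{\log(1/\lambda)}\,\mathbb E[\chi\log(e+\chi)]\le\frac C\delta\mathcal E.$$
The new density is $\phi=\phi_0+\sum_kP^{k+1}\chi_k$.

(v) Since $\mathbb E\chi_k^2\le\lambda^{-k-1}\mathbb E\chi$ and $\lambda\le\frac12$,
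$$(\mathrm{Var}\,\phi)^{1/2}\le(\mathrm{Var}\,\phi_0)^{1/2}+\sum_{k\ge0}\lambda^{(k+1)/2}(\mathbb E\chi)^{1/2}\le C\sqrt{\mathcal E}.$$
By (6), we reach $\pi$ at squared cost at most $C\mathcal E$.

The triangle inequality for $W_2$ gives (3). □

### 3.2. Decoding and distance to Lipschitz generators

The whole message survives noise of constant variance in every coordinate.

**Theorem 2.** *There are maps $\hat s:\mathbb R^p\to\mathbb F_2^m$ and $\hat\xi:\mathbb R^p\to\{\pm1\}$, independent of $f$ and $\sigma$, such that for $\sigma\le\frac1{12}$,*
$$\mathbb P\big(\hat s(x_f)\ne s\ \text{ or }\ \hat\xi(x_f)\neq f(s)\big)\le\varepsilon:=C\sigma+\frac1p.$$
*Moreover, $\hat s(x_f)=s+S(e)$ for a random $e\in\mathbb F_2^N$ whose Hamming weight satisfies $\mathbb E|e|\le\varepsilon$.*

*Proof.* The $j$-th block of the first family is observed as a matrix $\sqrt r\,u_ju_j^{\mathsf T}+\sigma Z_j$. Let $\hat u_j$ be a unit vector maximizing its quadratic form.

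Outside an event of probability at most $Me^{-r/2}$, all the operator norms $\|Z_j\|$ are at most $3\sqrt r$. On this good event, comparing $\hat u_j$ with $u_j$ gives
$$\langle u_j,\hat u_j\rangle^2\ge1-6\sigma\ge\tfrac12.$$
Write $(-1)^{\beta_j}$ for the sign of $\langle u_j,\hat u_j\rangle$.

The scalar product of the $i$-th observed block of the second family with $\bigotimes_{j\in J_i}\hat u_j$ equals
$$t_i\prod_{j\in J_i}\langle u_j,\hat u_j\rangle+\sigma z_i,$$
where $z_i\sim\mathcal N(0,1)$ is independent of $(t,u,\hat u)$. Let $(-1)^{\hat\epsilon_i}$ be its sign, and set
$$\hat s=S(\hat\epsilon),\qquad e=\hat\epsilon+\epsilon+\sum_j\beta_jc_j.$$
Since $S(c_j)=0$, we have $\hat s=s+S(e)$.

On the good event, $e_i=1$ requires $|t_i|\le3\sigma|z_i|$. For $i>d$, this has probability at most $2e^{-8r}$. For $i\le d$, by (1), it has probability at most
$$\frac1d\,\mathbb E\big[\exp(9\sigma^2z_i^2+6\sigma|z_i|)-1\big]\le\frac{C\sigma}d.$$
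The last bound holds because the expectation is convex in $\sigma$, vanishes at $0$ and is finite at $\frac1{12}$. Thus
$$\mathbb E|e|\le C\sigma+2N\exp(-8r)+NM\exp(-r/2)\le C\sigma+\frac1p.$$

Finally, let $\hat\xi$ be the sign of the noisy last entry of (2). It is wrong only if $\min_ia_i\le\sigma|z|$ for an independent standard Gaussian $z$. The same computation bounds this probability by $C\sigma$. □

Comparing Theorem 2 with Lemma 2 separates the two data models.

**Theorem 3.** *Let $\sigma\le\frac1{24}$ and $K\ge1$. Let the law of $x'$ be a mixture of at most $\exp(p^{1-\delta})$ laws satisfying $LS(K)$. Then, for every $f$ and every coupling of $x_f$ and $x'$,*
$$\mathbb P\Big(\|x_f-x'\|^2\le\frac{p^{1-\delta}}K\Big)\le\frac K{p^{1-\delta}}.$$
*In particular, this applies to mixtures of $\sqrt K$-Lipschitz images of standard Gaussian vectors of arbitrary dimensions.*

*Proof.* Extend the coupling to include the latent variables, the noise $Z$, and the index $J$ of the mixture component $\nu_J$. Let $A$ be the event in the statement, and assume $\theta=\mathbb P(A)>0$.

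Take $\tau=24^{-2}$ and fresh independent vectors $Z',Z''\sim\gamma_\tau$. Put
$$Y=x'+Z',\qquad V=x'-x_f+Z''.$$
All entropies and informations below are computed conditionally on $A$.

*Upper bound.* Unconditionally, $Y-V$ is $X_f$ plus independent Gaussian noise of variance $\sigma^2+2\tau\le12^{-2}$. Theorem 2 gives $s=\hat s(Y-V)+S(e)$, with $\mathbb E[|e|\mid A]\le C/\theta$. Describing $e$ by its weight and its nonzero positions yields
$$H(s\mid Y,V)\le H(e)\le(1+C/\theta)\log(N+1).$$
Given $(s,Y,x_f,x')$, the vector $V$ has law $\mathcal N(x'-x_f,\tau I_p)$. Its relative entropy with respect to $\gamma_\tau$ is at most $p^{1-\delta}/(2\tau K)$ on $A$. This also bounds $I(s;V\mid Y)$, so
$$H(s\mid Y)\le\frac{Cp^{1-\delta}}K+\frac{C\log p}\theta.\tag8$$

*Lower bound.* Let $\rho_{s,J}$ be the law of $x'$ given $(A,s,J)$, and $\rho_J$ its law given $(A,J)$. Set $\kappa=K/(K+\tau)$. With expectations taken given $A$, Lemma 2 yields
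$$
\begin{aligned}
I(s;Y\mid J)&\le\mathbb E\,D(\rho_{s,J}*\gamma_\tau\|\nu_J*\gamma_\tau)\\
&\le\kappa\,\mathbb E\,D(\rho_{s,J}\|\nu_J)\\
&=\kappa\big[I(s;x'\mid J)+\mathbb E\,D(\rho_J\|\nu_J)\big]\\
&\le\kappa\big[H(s\mid J)+\log(1/\theta)\big].
\end{aligned}
$$
The last line holds because conditioning on $A$ multiplies probabilities by at most $1/\theta$. For the same reason, and because $H(J)\le p^{1-\delta}$,
$$H(s\mid J)\ge m\log2-\log(1/\theta)-p^{1-\delta}.$$
Since $H(s\mid Y)\ge H(s\mid J)-I(s;Y\mid J)$, we obtain
$$H(s\mid Y)\ge(1-\kappa)(m\log2-p^{1-\delta})-\log(1/\theta).\tag9$$

Now $1-\kappa\ge c/K$ and $m\ge p^{1-\delta/2}$. Combining (8) and (9) gives $cm/K\le C\log p/\theta$. Hence $\theta\le K/p^{1-\delta}$ for large $p$. □

### 3.3. Classification and extreme learning machines

An extreme learning machine (ELM) fits a linear readout on a space of features chosen without the labels. For noisy Lipschitz generators, one space of moderate dimension serves every labelling of the clean data. We record this variant of the spectral comparison of [6] as a benchmark.

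**Property 3.** *Let $x=\Phi_J(g)+\sigma Z$ with $\sigma>0$. Here $J\in\{1,\dots,k\}$, $g\sim\mathcal N(0,I_q)$ and $Z$ are independent, and each $\Phi_j$ is $L$-Lipschitz. For every integer $\ell\ge1$, there is a space $\mathcal V$ of dimension at most $k(q+1)^\ell$ such that*
$$\min_{\varphi\in\mathcal V}\mathbb E\big(\mathbb E[y\mid x]-\varphi(x)\big)^2\le\frac{L^2}{\sigma^2\ell}$$
*for every label $y\in[-1,1]$ with $(y,J,g)$ independent of $Z$.*

*Proof.* Let $\mathcal V$ be spanned by the functions $\mathbb E[1_{J=j}\,g^\alpha\mid x]$, for monomials $g^\alpha$ of degree less than $\ell$. Let $\zeta$ be the component of $\mathbb E[y\mid x]$ orthogonal to $\mathcal V$, and set $\tilde\zeta_j(g)=\mathbb E_Z\,\zeta(\Phi_j(g)+\sigma Z)$.

For each component of positive weight, $\tilde\zeta_j$ is orthogonal to the polynomials of degree less than $\ell$. The Hermite expansion, followed by Gaussian integration by parts and Bessel's inequality, gives
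$$\ell\,\mathbb E\tilde\zeta_J^2\le\mathbb E\|\nabla\tilde\zeta_J\|^2\le\frac{L^2}{\sigma^2}\mathbb E\zeta^2.$$
Since $\mathbb E\zeta^2=\mathbb E[y\tilde\zeta_J]\le(\mathbb E\tilde\zeta_J^2)^{1/2}$, the bound follows. □

No comparable bound holds under concentration alone. For an integer $R\ge1$, let $\mathcal P_f$ be the following classification problem. The label $y$ is uniform on $\{\pm1\}$. Given $y$, the input $x\in\mathbb R^{Rp}$ consists of $R$ independent copies of $x_{yf}$.

**Theorem 4.** *Let $\sigma\le\frac1{12}$, let $\varepsilon=C\sigma+1/p$ be as in Theorem 2, and recall that $m\ge p^{1-\delta/2}$.*

1. *For every $f$, both classes of $\mathcal P_f$ satisfy $T_2(C/\delta)$, and the Bayes error is at most $\min\{\varepsilon,(4\varepsilon)^{R/2}\}$.*
2. *For every learning algorithm using $n$ independent labelled samples, there is an $f$ for which its expected test error on $\mathcal P_f$ is at least $\frac12(1-nR^22^{-m})$.*
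3. *If $R=1$, the law of $x$ does not depend on $f$. For every finite-dimensional space $\mathcal V$ of square-integrable features, there is an $f$ such that*
$$\min_{\varphi\in\mathcal V}\mathbb E(y-\varphi(x))^2\ge1-2^{-m}\dim\mathcal V.$$

*Proof.* 1. Concentration follows from Theorem 1 and Property 1. By Theorem 2, each copy gives a vote $\hat\xi\,f(\hat s)$ that differs from $y$ with probability at most $\varepsilon$. The votes are independent given $y$. Their majority is therefore wrong with probability at most $2^R\varepsilon^{R/2}$.

2. Draw $f$ uniformly. With probability at least $1-nR^22^{-m}$, none of the $R$ test messages occurs among the $nR$ training messages. On this event, change the sign of the test label and of the values of $f$ at the test messages. This preserves the joint law, the training set and the test input. The conditional error probability is therefore $\frac12$. Averaging over $f$ proves the claim.

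3. The sign $\xi=yf(s)$ is uniform and independent of $(t,u,Z)$, and $x$ is a fixed function of $(\xi,t,u,Z)$. Hence its law does not depend on $f$.

For $\varphi$ of unit norm, averaging over uniform $f$ and applying Cauchy–Schwarz gives
$$\mathbb E_f\big(\mathbb E[y\varphi]\big)^2=\sum_{v\in\mathbb F_2^m}\big(\mathbb E[\xi1_{s=v}\varphi]\big)^2\le2^{-m}\sum_v\mathbb E[1_{s=v}\varphi^2]=2^{-m}.$$
Summing over an orthonormal basis of $\mathcal V$ completes the proof. □

### 3.4. Discussion of the results

Fix a small $\sigma>0$. The classes of Theorem 4 have smooth densities and covariance eigenvalues in $[\sigma^2,C/\delta]$. Given the labels, their data matrices are normally concentrated for every $n$. Yet $\exp(p^{1-\delta})$ samples leave every algorithm at chance level on some of these problems.

For $R=1$, this holds even with unlimited unlabelled data, and an ELM needs of order $2^m$ features to reach a nontrivial squared error for every $f$. Property 3 gives polynomial width at fixed accuracy for generators with bounded $k$ and $L/\sigma$ and polynomial latent dimension. For $R=\lceil p^\delta\rceil$, the Bayes error is exponentially small in $p^\delta$, while the dimension grows only to about $p^{1+\delta}$.

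Theorem 3 says that a generator with polylogarithmic Lipschitz constant misses $x_f$ by a distance of at least $p^{1/2-\delta}$. Its total variation distance to $x_f$ tends to one as long as its Lipschitz constant is $o(p^{(1-\delta)/2})$. The implication of [10] from $LS$ to $T_2$ thus has no approximate converse with polylogarithmic losses, even for laws smoothed by Gaussian noise of fixed variance.

The exponents for the message length and the distance are optimal up to $\delta$. A $T_2(K)$ vector is within mean squared distance $Kp$ of its mean. It carries at most $\frac p2\log(1+K/\sigma^2)$ nats through noise of variance $\sigma^2$.

Some restriction on the noise level is also necessary. Convexity of relative entropy and $T_2(K)$ give
$$D(\rho*\gamma_\tau\|\mu*\gamma_\tau)\le\frac{W_2(\rho,\mu)^2}{2\tau}\le\frac K\tau D(\rho\|\mu).$$
Noise of variance $2K$ therefore erases at least half of any message. We do not know whether $cp$ bits can be stored with an absolute concentration constant, since our constant diverges as $\delta\to0$.

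These results are compatible with the deterministic equivalents of [1, 2]. Concentration suffices to predict the performance of a ridge regression. It does not ensure that a good classifier can be learned, or that the data resemble the output of a Lipschitz generator.
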